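# The Worst-Case Cost of Achieving Long-Term Fairness with Logistic Decision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang (2022) learn long-term fair decision models by repeated risk minimization (RRM). They prove convergence when $cT$ is small, where $T$ is the horizon and $c$ is the sensitivity of the features to decisions. We study how far any method that samples deployed models can go beyond this regime. For logistic models with bounded features and parameters in the unit ball, the governing quantity is $\kappa=c\sqrt T$. For $c\le 1/4$ and large $\kappa$, we construct systems in which reaching a small fixed accuracy requires either $e^{\Omega(\kappa)}$ deployed models or $e^{\Omega(\kappa^2)}$ sampled trajectories. This holds for the constrained fairness problem. It also holds for finding a stable point of its relaxation, provided the ridge weight is at most one eighth of the long-term fairness weight. Both exponents are optimal up to constant factors when transition probabilities along sampled paths are available and computation is unrestricted. Up to polynomial factors, and in any dimension, $e^{O(\kappa^2)}$ trajectories from one model suffice, as do $e^{O(\kappa)}$ trajectories from adaptively chosen models.

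## Introduction

A lending model changes the applicants it will see later, so its fairness has to be judged on the population it creates. Hu and Zhang (2022) formalize this as a path-specific effect at a horizon $T$, which they write $t^*$. They relax the resulting constrained problem to a penalized one and seek a stable point by RRM: deploy a model, sample trajectories, refit, and repeat. Their convergence theorem needs the sensitivity bound $2mc(T-1)$ to be small, where $m$ is the diameter of the feature space.

This leaves two questions. First, the condition fails at long horizons, and it is unclear whether a better algorithm could do without it. Second, the relaxation gives up the fairness constraints for the sake of efficiency, and it is unclear how much it saves.

We answer both in terms of worst-case sampling cost, for logistic models with bounded features and parameters in the unit ball. Let $\kappa=c\sqrt T$ be large and at least $\log T$, with $c\le1/4$. At a small fixed accuracy we obtain the following, where $a>0$ is an absolute constant.

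| Distinct models deployed | Trajectories necessary and sufficient |
|---|---|
| between $1$ and $e^{a\kappa}$ | $\exp\Theta(c^2T)$ |
| $e^{7\kappa}$ or more allowed | $\exp\Theta(c\sqrt T)$ |

The table holds for the constrained problem. It also holds for stable points of the relaxation, when the ridge weight is fixed and at most one eighth of the long-term fairness weight. The upper bounds use transition probabilities along sampled paths and do not bound running time.

Thus, for fixed $c$, a method that retrains polynomially many times needs $e^{\Omega(T)}$ trajectories, the same order of exponent as a method that never redeploys. Enough redeployment reduces the exponent to its square root. The relaxation does not change the order of either exponent. We also show that the horizon dependence in the convergence condition of RRM improves from $T$ to $\sqrt T$ for these models, and no further.

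**Related Work.** RRM is due to Perdomo et al. (2020). The closest hardness result is by Anagnostides et al. (2026), who show that finding a stable point just beyond the contraction threshold is PPAD-hard and takes $2^{\Omega(d)}$ retraining queries in dimension $d$. Their population responds directly to the parameter vector. Here an individual experiences the model only through $T$ random binary decisions, and our upper bound shows that dimension alone then causes no sampling hardness. Farina and Perdomo (2026) find stable *mixtures* with few deployments, whereas we follow Hu and Zhang in asking for a single model.

In policy search, bounds exponential in the horizon are classical (Kearns, Mansour, and Ng 1999), and Jia et al. (2023) characterize deterministic policy classes under generative access. Peshkin and Mukherjee (2001) relate importance weights to log-loss regret and obtain weights of order $T^{d/2}$ for smooth $d$-parameter classes. Our upper bound builds on their idea and on coverability (Xie et al. 2023). It is dimension-free, scales with $c$, and deploys only models from the class.

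Hiding a fixed point at the end of a path goes back to Hirsch, Papadimitriou, and Vavasis (1989). We also borrow the use of codewords from Rubinstein (2016) and the fan-shaped geometry of Lin and Sternfeld (1985). The new ingredient of our lower bound is a two-stage feedback process that stops extra samples from substituting for extra deployments.

## Preliminaries

Write $\sigma(u)=1/(1+e^{-u})$, $\phi(u)=\log(1+e^{-u})$ and $u_+=\max\{u,0\}$. Unmarked norms are Euclidean.

### Sequential Decisions

We use the causal graph in Figure 1 of Hu and Zhang (2022). There are two groups $s^+,s^-$, a finite feature space, initial laws $P(x^1\mid s)$, and transition kernels $K_y(x'\mid x)$ for the decisions $y=\pm1$. The decision model is
$$P_\theta(Y=1\mid x,s)=\sigma(h_\theta(x,s)),\qquad h_\theta(x,s)=\langle\theta,\psi(x,s)\rangle .$$
Here $\theta$ lies in the unit ball $\Theta\subset\mathbb R^d$, and $\|\psi\|\le R$ with $R\ge1$.

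Let $P^s_\theta$, with expectation $\mathbb E^s_\theta$, be the law of $X^1,\dots,X^T$ when $X^1\sim P(\cdot\mid s)$ and every decision is drawn from $P_\theta(\cdot\mid X^t,s^-)$. This is the post-intervention law in their Eq. (1).

### Sensitivity

Hu and Zhang call the features *$c$-sensitive* if $\|\sum_y\nabla_\theta P_\theta(y\mid x,s)K_y(x'\mid x)\|\le c\sum_yK_y(x'\mid x)$ always holds. Since $\sigma'\le\sigma'(0)=1/4$, this is equivalent to
$$\|\psi(x,s)\|\,\bigl|K_1(x'\mid x)-K_{-1}(x'\mid x)\bigr|\le4c\,\bigl(K_1(x'\mid x)+K_{-1}(x'\mid x)\bigr).\tag{1}$$
All systems below are $c$-sensitive with $c>0$, and $\kappa=c\sqrt T$.

## Formulating the Learning Problem

Long-term and short-term unfairness are
$$\Delta_l(\theta)=\mathbb E^{s^+}_\theta\sigma(h_\theta(X^T,s^-))-\mathbb E^{s^-}_\theta\sigma(h_\theta(X^T,s^-)),$$
$$\Delta_t(\theta)=\mathbb E^{s^-}_\theta\bigl[\sigma(h_\theta(X^t,s^+))-\sigma(h_\theta(X^t,s^-))\bigr].$$
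Utility is measured on the historical distribution. Let $U(\theta)$ be the classification error averaged over time, and let $l_u(\theta)$ be the logistic utility loss.

**Problem Formulation 1.** Given $\tau_l,\tau_t\ge0$, minimize $U$ over $\Theta$ subject to $\Delta_l\le\tau_l$ and $\Delta_t\le\tau_t$ for $t\le T$. An *$\varepsilon$-solution* exceeds the optimal value and each threshold by at most $\varepsilon$.

The relaxation has nonnegative weights with $\lambda_u+\lambda_l+\lambda_s=1$ and a ridge weight $\gamma>0$. Up to additive constants, the loss of $\theta'$ on the population created by $\theta$ is
$$\begin{aligned}l(\theta';\theta)={}&\lambda_ul_u(\theta')+\frac{\lambda_l}2\Bigl\{\mathbb E^{s^+}_\theta\phi(-h_{\theta'}(X^T,s^-))+\mathbb E^{s^-}_\theta\phi(h_{\theta'}(X^T,s^-))\Bigr\}\\&+\frac{\lambda_s}T\sum_{t=1}^T\mathbb E^{s^-}_\theta\bigl[\phi(-h_{\theta'}(X^t,s^+))+\phi(h_{\theta'}(X^t,s^-))\bigr]+\frac\gamma2\|\theta'\|^2 .\end{aligned}$$
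RRM iterates the map $G(\theta)=\arg\min_{\theta'\in\Theta}l(\theta';\theta)$.

**Problem Formulation 2.** Find an *$\varepsilon$-stable* model, meaning a $\theta\in\Theta$ with $l(\theta;\theta)\le\min_{\theta'\in\Theta}l(\theta';\theta)+\varepsilon$.

**Definition 1 (Learner).** A *rollout* of $\theta\in\Theta$ for group $s$ is a trajectory from $P^s_\theta$, together with its decisions, the vectors $\psi(X^t,s^\pm)$ and the numbers $K_{\pm1}(X^{t+1}\mid X^t)$. A *$(J,n)$-learner* knows $U$, $l_u$ and the numerical parameters above. It adaptively draws at most $n$ rollouts from at most $J$ distinct models, and outputs a model in $\Theta$. It may use randomness and unlimited computation.

For example, $J$ iterations of sampled RRM use $J$ models.

## A Lower Bound for Learning Fair Decision Models

In this section $c\le1/4$, $R=1$, and $\kappa$ exceeds a large absolute constant. The vector $\psi$ does not depend on $s$. All proofs are in the appendix.

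### The Screening Process

Put $b=1/20$, $q=8/b^2=3200$ and $d_0=\lfloor10^{-7}\kappa\rfloor$. Fix a set $\mathcal Z\subset\mathbb R^{d_0}$ of $N=\lfloor e^{d_0/(4q^2)}\rfloor$ unit *codewords* whose pairwise inner products are at most $1/q$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define the *active set* and the *profile* of $\theta$ by
$$A(\theta)=\{z\in\mathcal Z:\langle\theta,z\rangle>b/2\},\qquad p_z(\theta)=\max\{\langle\theta,z\rangle,b\}.$$

To *probe* a unit vector $z$ for $k$ steps, the system passes through $k$ states with $\psi=4cz$. The decisions then have mean $\tanh(2c\langle\theta,z\rangle)$. The resulting estimate of $\langle\theta,z\rangle$ is the $u\in[-1,1]$ for which $\tanh(2cu)$ is closest to their average.

The screening process has two stages.

1. Probe each of the $d_0$ coordinates for $\lfloor T/(4d_0)\rfloor$ steps to get an estimate $\hat\theta$. Shortlist the $q$ codewords with the largest $\langle\hat\theta,z\rangle$, breaking ties in a fixed order.
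2. Probe each shortlisted $z$ for $\lfloor T/(4q)\rfloor$ steps. Let $\hat p_z$ be the larger of its estimate and $b$. Set $\hat p_z=b$ for all other codewords.

This takes at most $T/2$ steps. The process then waits, with $\psi=0$, until time $T-1$. Its state records the time and the probe decisions, so it is given by fixed kernels on a finite set. Condition (1) holds because $\|\psi\|\le4c$ wherever the decision affects the transition.

**Lemma 1.** *For every $\theta\in\Theta$:*

1. $|A(\theta)|\le q$.
2. $\mathbb E\|\hat p-p(\theta)\|_\infty\le10^{-8}$.
3. *Except with probability $\delta_0=2q\,e^{-b^2\kappa^2/(64q)}$, we have $\hat p_z=b$ for all $z\notin A(\theta)$.*

The two stages produce the two exponents. The first selects among $e^{\Omega(\kappa)}$ codewords. The second ensures that a wrong selection survives with probability only $e^{-\Omega(\kappa^2)}$.

### Hiding a Stable Point

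Let $Q=\lfloor N^{1/4}\rfloor$ and $L=2Q+2$. The *secret* is a uniformly random sequence $e_1,\dots,e_L$ of distinct codewords. Let $e(u)$ interpolate it linearly, with $e(u)=e_1$ for $u\le1$ and $e(u)=e_L$ for $u\ge L$. For $p\in[b,1]^{\mathcal Z}$ put
$$w_i=\Bigl(p_{e_i}-\max_{j:\,|j-i|\ge2}p_{e_j}\Bigr)_+,\qquad r=\sum_iw_i,\qquad u=\frac1r\sum_iiw_i,$$
with $u$ arbitrary if $r=0$. The support of $w$ lies in a pair of adjacent indices. Define
$$F(p)=\begin{cases}(1-8r)\,e_1+8r\,e(u-2),&r\le1/8,\\ e(u-6+32r),&1/8\le r\le1/4,\\ e(u+2),&r\ge1/4.\end{cases}$$
The map $F$ sends a model near the path two positions further along it.

**Lemma 2.**

1. $\|F(p)-F(p')\|\le768\,\|p-p'\|_\infty$.
2. *If $\theta\in\Theta$ and $\|\theta-\alpha F(p(\theta))\|\le b/2$ for some $\alpha\in[1/2,1]$, then $e_L\in A(\theta)$.*

A *path query* $z$ returns "no" if $z$ is not in the secret. If $z=e_i$, it returns $i$ and $e_1,\dots,e_{\min\{i+2,L\}}$.

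**Lemma 3.** *An algorithm that is given $e_1$ and makes at most $Q$ path queries asks about $e_L$ with probability at most $QL/(N-Q-L)$.*

### The Hard Systems

**System A.** Let $\chi=8\gamma/\lambda_l\le1$. Group $s^-$ stays in a null state with $\psi=0$. Group $s^+$ starts at a gate state with $\psi=0$, from which rejection leads to the null state and acceptance starts screening. At time $T$, a screened individual enters an absorbing state identified only by its vector $\psi=-\chi F(\hat p)$. All historical labels are $-1$.

**System B.** Add a coordinate with unit vector $o$. The groups are equally likely. Group $s^+$ stays at $\psi=o$ and has historical label $1$. Group $s^-$ is screened, and its historical labels are independent fair coins. At time $T$ it is absorbed at $\psi=o$ if $\hat p_{e_L}>b$, and at $\psi=-o$ otherwise.

In both systems the secret affects only the last transition, which does not depend on the last decision.

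**Theorem 1.** *There are absolute constants $a,\kappa_0>0$ with the following property. Let $c\le1/4$ and $\kappa\ge\kappa_0$, and consider any $(J,n)$-learner with*
$$J\le e^{a\kappa}\qquad\text{and}\qquad n\le e^{a\kappa^2}.$$
*For each task below, there is a $c$-sensitive system with $R=1$ and $d\le\kappa$ on which the learner succeeds with probability at most $1/10$:*

* *(a) finding a $10^{-4}\gamma$-stable model, for any given weights with $0<\gamma\le\lambda_l/8$;*
* *(b) finding a $0.01$-solution of Problem Formulation 1 with $\tau_l=0.01$ and $\tau_t=0$.*

Since a learner never uses more models than rollouts, success requires more than $e^{a\kappa}$ rollouts however many deployments are allowed.

## Matching Upper Bounds

We now allow any $c$, $R$ and $d$.

### Reweighting Rollouts

Importance weights computed from the decisions do not benefit from small $c$. We therefore factor each transition through a weaker coin, as is done with randomized response in differential privacy (Kairouz, Oh, and Viswanath 2015). With $\psi=\psi(x,s^-)$, put
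$$\rho(x)=\min\{1,4c/\|\psi\|\},\qquad v(x)=\rho\psi/2,\qquad a_\theta(x)=\operatorname{artanh}\bigl(\rho\tanh(\langle\theta,\psi\rangle/2)\bigr),$$
where $\rho=1$ if $\psi=0$. For $\xi=\pm1$, let
$$\tilde K_\xi=\frac{K_1+K_{-1}}2+\xi\,\frac{K_1-K_{-1}}{2\rho}.$$
Let $\tilde P^s_\theta$ be the law of $\omega=(x^1,\xi_1,\dots,\xi_{T-1},x^T)$, where $x^1\sim P(\cdot\mid s)$, the coin $\xi_t$ has conditional mean $\tanh a_\theta(x^t)$, and $x^{t+1}\sim\tilde K_{\xi_t}(\cdot\mid x^t)$. Its density with respect to $\tilde P^s_0$ is
$$\Lambda_\theta(\omega)=\prod_{t<T}\bigl(1+\xi_t\tanh a_\theta(x^t)\bigr).$$

**Lemma 4.** *The $\tilde K_\xi$ are transition kernels. The feature marginal of $\tilde P_\theta^s$ is $P_\theta^s$, and a rollout can be converted into a sample of $\tilde P^s_\theta$. Moreover, $\|v\|\le2c$ and $|a_\theta-a_{\theta'}|\le|\langle\theta-\theta',v\rangle|$ for all $\theta,\theta'\in\mathbb R^d$.*

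The next lemma shows that only $e^{O(\kappa)}$ of these laws can be nearly disjoint.

**Lemma 5.** *For each $s$ and all $\theta_1,\dots,\theta_J\in\Theta$,*
$$\sum_\omega\max_j\tilde P^s_{\theta_j}(\omega)\le e^{3\kappa}\sqrt J .$$

A *test function* has the form $f(\omega)=g(h_{\theta'}(x^t,s'))$, where $\theta'\in\Theta$ and $g\in\{1,\sigma,\phi,\phi(-\,\cdot)\}$. It takes values in $[0,H]$, with $H=R+1$. Given $M\ge1$ and $k$ independent samples $\omega_{ji}$ from each $\tilde P^s_{\theta_j}$, define the truncated importance sampling estimate and the *uncovered mass*:
$$\hat{\mathbb E}^s_\theta f=\frac1k\sum_{j,i}\min\Bigl\{M,\frac{\Lambda_\theta(\omega_{ji})}{\sum_{j'}\Lambda_{\theta_{j'}}(\omega_{ji})}\Bigr\}f(\omega_{ji}),$$
$$V^s(\theta)=\sum_\omega\Bigl(\tilde P^s_\theta(\omega)-M\sum_j\tilde P^s_{\theta_j}(\omega)\Bigr)_+ .$$

**Lemma 6.** *For $\eta,\delta\in(0,1)$, some $k=O(JM^2R^4T^2\eta^{-2}\log(2/\delta))$ has the following property. With probability at least $1-\delta$, for all $s$, all $\theta\in\Theta$ and all test functions $f$,*
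$$|\hat{\mathbb E}^s_\theta1-(1-V^s(\theta))|\le\eta,\qquad|\hat{\mathbb E}^s_\theta f-\mathbb E^s_\theta f|\le\eta+HV^s(\theta).$$

### The Algorithm of Repeated Covering

The algorithm keeps deploying a model that the data cannot yet evaluate.

> **Algorithm 1: Repeated Covering**
>
> 1. Set $\eta=\varepsilon/(40H)$, $J_0=\lceil16e^{6\kappa}/\eta^2\rceil$, $M=1$, $J=1$ and $\theta_1=0$.
> 2. Draw fresh samples from $\theta_1,\dots,\theta_J$ as in Lemma 6, with $\delta=1/(10J_0)$.
> 3. If $J<J_0$ and $\hat{\mathbb E}^s_\theta1<1-2\eta$ for some $s$ and $\theta\in\Theta$, set $\theta_{J+1}=\theta$, increase $J$, and return to step 2.
> 4. Substitute $\hat{\mathbb E}$ for $\mathbb E$ to obtain $\hat\Delta_l$, $\hat\Delta_t$ and $\hat l$.
> 5. For Problem Formulation 1, minimize $U$ subject to $\hat\Delta_l\le\tau_l+\varepsilon/5$ and $\hat\Delta_t\le\tau_t+\varepsilon/5$. For Problem Formulation 2, minimize $\hat l(\theta;\theta)-\min_{\theta'}\hat l(\theta';\theta)$.

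**Theorem 2.** *Let $\varepsilon\in(0,1)$. On every $c$-sensitive system, a $(J,n)$-learner can find an $\varepsilon$-solution, or an $\varepsilon$-stable model, with probability at least $9/10$ under either of these budgets:*

* *(a) $J=O(e^{6\kappa}R^2/\varepsilon^2)$ and $n=e^{O(\kappa)}\operatorname{poly}(T,R,1/\varepsilon)$;*
* *(b) $J=1$ and $n=e^{8\kappa^2}\operatorname{poly}(T,R,1/\varepsilon)$.*

*Neither budget depends on $d$ or on the number of feature values.*

Theorems 1 and 2 give the table in the introduction. If transition probabilities are unavailable, take $\rho=1$ and let $\xi_t$ be the observed decision. Theorem 2 then holds with $c=R/4$.

### The Convergence Range of RRM

**Proposition 1.**

1. *The laws of $X^t$ under $P^s_\theta$ and $P^s_{\theta'}$ are within total variation $c\sqrt{t-1}\,\|\theta-\theta'\|$. The map $G$ is $(4R\kappa/\gamma)$-Lipschitz, so RRM converges linearly if $\kappa<\gamma/(4R)$.*
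2. *Let $c\le1/4$, $T\ge6$, $\lambda_l>0$ and $\kappa>1/2+8\gamma/\lambda_l$. There is a $c$-sensitive system with $d=R=1$ on which RRM fails to converge from every nonzero start.*

For logistic models, part 1 replaces the bound $2mc(t-1)$ in Lemma 2 of Hu and Zhang by $mc\sqrt{t-1}$. When $\kappa$ is bounded, Theorem 2 already gives an $\varepsilon$-solution of the unrelaxed problem from polynomially many rollouts.

## Conclusions and Future Work

For bounded logistic models, we determined the order of the worst-case sampling exponent of long-term fair learning, both with few deployments and with many. In the parameter range of Theorem 1, the order is the same for stable points as for constrained optima.

Several questions remain. Our constant $a$ is very small, and we do not know the behavior between $e^{a\kappa}$ and $e^{7\kappa}$ deployments. Algorithm 1 solves nonconvex subproblems, whose cost we have not bounded. The lower bound concerns learners that access the dynamics through rollouts, and its systems have large feature spaces that record past decisions. It would be useful to know which structural assumptions on realistic dynamics rule such systems out.

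## Ethics Statement

These are worst-case results about constructed systems. They do not show that long-term fairness is out of reach in any particular application.

## References

* Anagnostides, I.; Chauhan, R.; Panageas, I.; Sandholm, T.; and Yan, J. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.
* Cesa-Bianchi, N.; Long, P.; and Warmuth, M. 1996. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*.
* Farina, G.; and Perdomo, J. C. 2026. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
* Hirsch, M.; Papadimitriou, C.; and Vavasis, S. 1989. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
* Hu, Y.; and Zhang, L. 2022. Achieving long-term fairness in sequential decision making. *AAAI*. arXiv:2204.01819.
* Jia, Z.; Li, G.; Rakhlin, A.; Sekhari, A.; and Srebro, N. 2023. When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
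* Kairouz, P.; Oh, S.; and Viswanath, P. 2015. The composition theorem for differential privacy. *ICML*.
* Kearns, M.; Mansour, Y.; and Ng, A. 1999. Approximate planning in large POMDPs via reusable trajectories. *NIPS*.
* Lin, P. K.; and Sternfeld, Y. 1985. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*.
* Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*.
* Perdomo, J.; Zrnic, T.; Mendler-Dünner, C.; and Hardt, M. 2020. Performative prediction. *ICML*.
* Peshkin, L.; and Mukherjee, S. 2001. Bounds on sample size for policy evaluation in Markov environments. *COLT*.
* Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
* Xie, T.; Foster, D.; Bai, Y.; Jiang, N.; and Kakade, S. 2023. The role of coverage in online reinforcement learning. *ICLR*.

## Appendix

### Proof of Lemma 1

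(1) If $|A(\theta)|=k\ge1$, then $k^2b^2/4<\|\sum_{z\in A(\theta)}z\|^2\le k+k^2/q$. Since $b^2/4=2/q$, we get $k<q$.

(2) On $[-1,1]$, the slope of $u\mapsto\tanh(2cu)$ is at least $2c/\cosh^2(1/2)\ge c$. The error $\mathcal E$ of a $k$-step probe is therefore at most $1/c$ times the error of the average decision. Hence
$$\mathbb E\,\mathcal E^2\le\frac1{c^2k},\qquad\Pr(|\mathcal E|>x)\le2e^{-c^2kx^2/2}.\tag{2}$$
Identify $\theta$ with its first $d_0$ coordinates. Stage 1 has $k\ge T/(8d_0)$, so $\mathbb E\|\hat\theta-\theta\|^2\le8d_0^2/\kappa^2\le8\cdot10^{-14}$. By Markov's inequality, $\|\hat\theta-\theta\|\le b/4$ except with probability $10^{-9}$.

On that event, every $z$ with $\langle\theta,z\rangle>b$ has $\langle\hat\theta,z\rangle>3b/4$, and every $z$ with $\langle\hat\theta,z\rangle>3b/4$ lies in $A(\theta)$. By part 1, all these codewords are shortlisted. Thus $\hat p_z=p_z(\theta)=b$ off the shortlist. Stage 2 has $c^2k\ge\kappa^2/(8q)$, so for large $\kappa$,
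$$\mathbb E\|\hat p-p(\theta)\|_\infty\le10^{-9}+q\sqrt{8q}/\kappa\le10^{-8}.$$

(3) Condition on any shortlist. If $z\notin A(\theta)$ and $\hat p_z>b$, the probe of $z$ erred by more than $b/2$. Apply (2) to the $q$ probes. ∎

### Proof of Lemma 2

(1) Use primes for the quantities defined by $p'$, and put $D=\|w-w'\|_1$. At most four entries of $w-w'$ are nonzero, so $D\le8\|p-p'\|_\infty$.

Assume $r\ge r'$. If $r=0$, both values of $F$ equal $e_1$, so let $r>0$. We claim that
$$\min\{1,|u-u'|\}\le2D/r .$$
If $r'=0$, choose $u'=u$. Otherwise $\|w/r-w'/r'\|_1\le2D/r$. If the two supports are disjoint, this distance equals $2$. If they share an index $i$, both lie in $\{i-1,i,i+1\}$, and
$$|u-u'|=\Bigl|\sum_j(j-i)(w_j/r-w'_j/r')\Bigr|\le\|w/r-w'/r'\|_1.$$
This proves the claim.

The curve $e$ is $2$-Lipschitz and has diameter at most $2$. Changing $u$ to $u'$ at fixed $r$ therefore moves $F$ by at most $16r\min\{1,|u-u'|\}\le32D$. Changing $r$ to $r'$ then moves it by at most $64|r-r'|\le64D$. The total is $96D\le768\|p-p'\|_\infty$.

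(2) The definition expresses $F(p(\theta))$ as $\sum_if_ie_i$ for a probability vector $f$. For every $i$,
$$|\langle\theta,e_i\rangle-\alpha f_i|\le b/2+1/q<b.\tag{3}$$
In particular, $f_i=0$ implies $p_{e_i}=b$ and $w_i=0$.

Suppose that $0<r<1/8$ and $u>3$. Then $f$ is supported on indices at most $\lceil u\rceil-2$, so $w_{\lceil u\rceil}=0$. But $u$ is the mean of $w/r$, which is supported on adjacent indices, so $w_{\lceil u\rceil}>0$. This case is impossible.

In every other case, $f$ is the coefficient vector of $e(\bar u)$ for some $\bar u\in[1,L]$. For $i$ in its support, all $j$ with $|j-i|\ge2$ have $f_j=0$, so $w_i=p_{e_i}-b\ge\alpha f_i-2b$. Hence $r\ge\alpha-4b>1/4$. The third branch of $F$ applies and gives $\bar u=\min\{u+2,L\}$.

Since $w$ is supported within the support of $f$, we also have $u>\bar u-1$. Therefore $\bar u=L$, and (3) gives $\langle\theta,e_L\rangle>1/2-b>b/2$. ∎

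### Proof of Lemma 3

Call a query *lucky* if it is an element of the secret that has not yet been revealed. Before the first lucky query, the revealed elements form a prefix that grows by at most two per query. This prefix has length at most $2Q+1<L$, so asking about $e_L$ requires a lucky query.

Given any history without a lucky query, the rest of the secret is a uniform sequence of distinct codewords among those neither revealed nor answered "no". There are at least $N-Q-L$ such codewords. The next query is thus lucky with probability at most $L/(N-Q-L)$. Sum over the $Q$ queries. ∎

### Proof of Theorem 1

We show that a successful output $\theta$ has $e_L\in A(\theta)$, and then that such an output is unlikely.

*Step 1: stable models in System A.* The historical population and the $s^-$ population have $\psi=0$ throughout, so their loss terms are constant. The gate is passed with probability $1/2$ under every model. Hence
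$$l(\theta';\theta)/\gamma=\text{const}+\frac2\chi\,\mathbb E\,\phi\bigl(\chi\langle\theta',F(\hat p)\rangle\bigr)+\frac12\|\theta'\|^2 .$$
Fix $\theta$, write $F=F(p(\theta))$, and let
$$\Gamma(\theta')=\frac2\chi\phi(\chi\langle\theta',F\rangle)+\frac12\|\theta'\|^2.$$
Since $\phi$ is $1$-Lipschitz, Lemmas 1(2) and 2(1) show that $\Gamma$ is within $2\cdot768\cdot10^{-8}<2\cdot10^{-5}$ of $l(\cdot\,;\theta)/\gamma-\text{const}$ on $\Theta$.

The function $\Gamma$ is $1$-strongly convex. Its gradient vanishes at $\alpha F$, where $\alpha\in(0,1]$ solves $\alpha=2\sigma(-\chi\alpha\|F\|^2)$. Thus $\alpha F\in\Theta$ and $\alpha\ge2\sigma(-1)>1/2$. If $\theta$ is $10^{-4}\gamma$-stable, then
$$\tfrac12\|\theta-\alpha F\|^2\le\Gamma(\theta)-\Gamma(\alpha F)\le1.4\cdot10^{-4}<b^2/8 .$$
Lemma 2(2) gives $e_L\in A(\theta)$.

*Step 2: solutions in System B.* With $\theta_o=\langle\theta,o\rangle$, we have $\Delta_t=0$ and
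$$U(\theta)=\tfrac14+\tfrac12\sigma(-\theta_o),\qquad\Delta_l(\theta)=\Pr(\hat p_{e_L}=b)\,\bigl(1-2\sigma(-\theta_o)\bigr).$$
By Lemma 1(2), the model $0.8\,o+0.6\,e_L$ has $\Pr(\hat p_{e_L}=b)\le10^{-8}/0.55$, so it is feasible. A $0.01$-solution therefore has $\sigma(-\theta_o)\le\sigma(-0.8)+0.02<1/3$. Together with $\Delta_l\le0.02$, this gives $\Pr(\hat p_{e_L}=b)\le0.06$. Since $\delta_0<1/2$, Lemma 1(3) forces $e_L\in A(\theta)$.

*Step 3: simulation by path queries.* In System A, both $U$ and $l_u$ are constant. In System B, $U$ does not depend on the secret, but $l_u$ could do so through its time-$T$ term for group $s^-$. There the label is a fair coin, so the loss at $\psi=o$ and at $\psi=-o$ is the same, namely $(\phi(\theta_o)+\phi(-\theta_o))/2$. Thus the learner's initial information is independent of the secret in both systems.

We simulate the learner, given $e_1$. When it first uses a model $\theta$, we make a path query for every element of $A(\theta)$. We generate each rollout up to time $T-1$, which does not require the secret. We abort if $\hat p_z>b$ for some $z\notin A(\theta)$.

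Otherwise we know every index $i$ with $\hat p_{e_i}>b$, together with the path up to position $\min\{i+2,L\}$. This determines $w$, $F(\hat p)$, and whether $\hat p_{e_L}>b$. We can therefore supply the last state, and its two transition probabilities both equal $1$. Finally, we query the active set of the output.

The simulation makes at most $q(J+1)$ queries and aborts with probability at most $n\delta_0$. If $q(J+1)\le Q$, Steps 1 and 2 and Lemma 3 bound the success probability, averaged over secrets, by
$$n\delta_0+\frac{QL}{N-Q-L}.$$
We have $Q=e^{\Omega(\kappa)}$, $\delta_0=e^{-\Omega(\kappa^2)}$ and $QL=O(\sqrt N)$. For small $a$ and large $\kappa_0$, the condition on $J$ holds and this bound is at most $1/10$. Some secret then has success probability at most $1/10$. ∎

### Proof of Lemma 4

Condition (1) gives $|K_1-K_{-1}|\le\rho(K_1+K_{-1})$, so $\tilde K_\xi\ge0$. Its rows sum to $1$. Averaging over $\xi$ gives
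$$\frac{K_1+K_{-1}}2+\tanh(h_\theta/2)\frac{K_1-K_{-1}}2=\sigma(h_\theta)K_1+\sigma(-h_\theta)K_{-1},$$
which is the kernel of $P^s_\theta$.

Given the features, the coins are independent, with probabilities proportional to $(1+\xi\tanh a_\theta(x^t))\tilde K_\xi(x^{t+1}\mid x^t)$. These can be computed from a rollout.

The bound on $\|v\|$ is immediate. Finally, the derivative of $u\mapsto\operatorname{artanh}(\rho\tanh u)$ is $\rho(1-\tanh^2u)/(1-\rho^2\tanh^2u)\in[0,\rho]$. Take $u=\langle\theta,\psi\rangle/2$. ∎

We also record two facts about the coin laws $\mu_a(\xi)=e^{a\xi}/(2\cosh a)$. Both follow from $(\log\cosh)''\le1$:
$$\mathrm{KL}(\mu_a\|\mu_{a'})\le\frac{(a-a')^2}2,\qquad\sum_\xi\frac{\mu_a(\xi)^2}{\mu_{a'}(\xi)}=\frac{\cosh(2a-a')\cosh a'}{\cosh^2a}\le e^{(a-a')^2}.\tag{4}$$

### Proof of Lemma 5

If $\kappa>T/4$, the claim follows from $\Lambda_\theta\le2^T\le e^{3\kappa}$. So assume $\kappa\le T/4$, which gives $8c^2\le2\kappa$.

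We add auxiliary Gaussian observations and apply the usual gradient descent potential to them (Cesa-Bianchi, Long, and Warmuth 1996). Write $v_t=v(x^t)$. Extend $\tilde P^s_\theta$ to a law $\bar P_\theta$ by also drawing $g_t\sim\mathcal N(\langle\theta,v_t\rangle,1)$ at each step, conditionally independently of $\xi_t$ and $x^{t+1}$. With $\alpha=1/(8c^2+2\kappa)$, define
$$\vartheta_1=0,\qquad I_t=g_t-\langle\vartheta_t,v_t\rangle,\qquad\vartheta_{t+1}=\vartheta_t+\alpha I_tv_t .$$
Let $\bar Q$ be the law obtained by using $\vartheta_t$ in place of $\theta$ to draw $\xi_t$ and $g_t$. It does not depend on $\theta$.

Let $W_t$ be the likelihood ratio of $\bar P_\theta$ to $\bar Q$ before step $t$. Put $\Phi_t=\|\theta-\vartheta_t\|^2/\alpha$ and $\nu_t=\langle\theta-\vartheta_t,v_t\rangle$. Then
$$\Phi_{t+1}-\Phi_t\le-2\nu_tI_t+4c^2\alpha I_t^2 .$$
Condition on the past under $\bar P_\theta$. The ratio $W_{t+1}/W_t$ is a product of two independent factors. The coin factor has mean at most $e^{\nu_t^2}$, by (4) and Lemma 4. The Gaussian factor is $e^{\nu_tI_t-\nu_t^2/2}$ with $I_t\sim\mathcal N(\nu_t,1)$, and direct integration gives
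$$\mathbb E\,e^{\nu_tI_t-\nu_t^2/2}\,e^{-2\nu_tI_t+4c^2\alpha I_t^2}=e^{-\nu_t^2}(1-8c^2\alpha)^{-1/2}.$$
The terms in $\nu_t$ cancel. So each step multiplies $\mathbb E\,W_te^{\Phi_t}$ by at most $(1-8c^2\alpha)^{-1/2}=(1+4c^2/\kappa)^{1/2}$. Since $\Phi_T\ge0$ and $\Phi_1\le1/\alpha$,
$$\mathbb E_{\bar Q}W_T^2=\mathbb E_{\bar P_\theta}W_T\le e^{8c^2+2\kappa}\,e^{2c^2T/\kappa}\le e^{6\kappa}.$$
Write $W^{(j)}$ for $W_T$ at $\theta=\theta_j$. Integrating out the $g_t$ and applying Cauchy–Schwarz,
$$\sum_\omega\max_j\tilde P^s_{\theta_j}(\omega)\le\mathbb E_{\bar Q}\max_jW^{(j)}\le\Bigl(\sum_j\mathbb E_{\bar Q}(W^{(j)})^2\Bigr)^{1/2}\le e^{3\kappa}\sqrt J.\qquad∎$$

### Proof of Lemma 6

The mean of $\hat{\mathbb E}^s_\theta f$ is $\sum_\omega\min\{\tilde P^s_\theta,M\sum_j\tilde P^s_{\theta_j}\}f$. This is within $HV^s(\theta)$ of $\mathbb E^s_\theta f$, and equals $1-V^s(\theta)$ when $f=1$. It remains to bound deviations from the mean uniformly.

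We use Maurer's (2016) inequality. If real functions $B_i$ and vector functions $C_i$ on a countable set satisfy $|B_i(x)-B_i(x')|\le\|C_i(x)-C_i(x')\|$, then, for independent random signs,
$$\mathbb E\sup_x\sum_i\epsilon_iB_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,m}\epsilon_{im}C_i(x)_m .$$
By continuity we may work on a countable dense subset of $\Theta^2$.

Fix $s,s',t$ and $g$. Each summand of $k\hat{\mathbb E}^s_\theta f$ depends on $(\theta,\theta')$ through $T$ linear forms: $h_\theta(x^m,s^-)$ for $m<T$, and $h_{\theta'}(x^t,s')$. The function $\log\Lambda_\theta$ is $1$-Lipschitz in each of the former. The truncated weight is at most $M$ and is $M$-Lipschitz in $\log\Lambda_\theta$, while $g$ is $1$-Lipschitz and at most $H$. Each summand is therefore $MH\sqrt T$-Lipschitz in the vector of forms.

By symmetrization and Maurer's inequality, each one-sided supremum of the deviation has mean at most
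$$\frac2k\cdot\sqrt2\,MH\sqrt T\cdot R\Bigl(\sqrt{Jk(T-1)}+\sqrt{Jk}\Bigr)\le4MHRT\sqrt{J/k}.$$
Changing one sample changes this supremum by at most $MH/k$. Apply McDiarmid's inequality and a union bound over the $32T$ choices of $s,s',t,g$ and sign. With probability at least $1-\delta$, all deviations are at most
$$MH\sqrt{J/k}\,\Bigl(4RT+\sqrt{\log(32T/\delta)}\Bigr).$$
This is at most $\eta$ for the stated $k$. ∎

### Proof of Theorem 2

(a) With probability at least $9/10$, the conclusion of Lemma 6 holds in every round. Work on this event. Each added model $\theta_j$ has uncovered mass above $\eta$ for some $s$. If the list has length $J\ge2$, telescoping and Lemma 5 give
$$(J-1)\eta<\sum_s\sum_\omega\sum_{j=2}^J\Bigl(\tilde P^s_{\theta_j}-\max_{i<j}\tilde P^s_{\theta_i}\Bigr)_+\le2e^{3\kappa}\sqrt J .$$
Hence $J<J_0$. The loop therefore ends because no model meets the test in step 3, and then $V^s(\theta)\le3\eta$ for all $s$ and $\theta$. At most $2J_0^2k$ rollouts are used, where $k$ is the sample size of Lemma 6 for $J_0$ models.

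Every test function is now estimated within $4H\eta=\varepsilon/10$. So $\Delta_l$, $\Delta_t$ and $l$ are estimated uniformly within $\varepsilon/5$.

For Problem Formulation 1, every feasible model passes the test in step 5, and $\theta=0$ is feasible. Every model that passes violates the true constraints by at most $2\varepsilon/5$. The output is thus an $\varepsilon$-solution.

For Problem Formulation 2, $G$ is continuous by Proposition 1(1), so it has a fixed point by Brouwer's theorem. The estimated gap of that point is at most $2\varepsilon/5$. The true gap of the output is therefore at most $4\varepsilon/5$.

(b) Use only $\theta_1=0$, with $M=e^{4\kappa^2}/\eta$ and $\delta=1/10$. Since $a_0=0$ and $|a_\theta|\le2c$, applying (4) at each step shows that $\Lambda_\theta$ has second moment at most $e^{4\kappa^2}$ under $\tilde P^s_0$. As $(\Lambda_\theta-M)_+\le\Lambda_\theta^2/M$, we get $V^s(\theta)\le\eta$. Apply Lemma 6 and finish with steps 4 and 5 as above. ∎

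### Proof of Proposition 1

(1) By (4), Lemma 4 and the chain rule, the first $t-1$ transitions have relative entropy at most $2c^2(t-1)\|\theta-\theta'\|^2$. Pinsker's inequality gives the total variation bound.

Each logistic term has gradient norm at most $R$, and the terms that depend on the deployed model have total weight $\lambda_l+2\lambda_s\le2$. So the gradients of $l(\cdot\,;\theta)$ and $l(\cdot\,;\theta')$ differ by at most $4R\kappa\|\theta-\theta'\|$. By $\gamma$-strong convexity, their minimizers differ by at most this amount divided by $\gamma$.

(2) Modify System A as follows. After the gate, probe the single coordinate for $k$ steps, where $k$ is the largest odd number not exceeding $T-2$. At time $T$, let $\psi=\pm1$ be the majority of these decisions. Its conditional mean $\bar\psi(\theta)$ has the sign of $\theta$. By Khintchine's inequality and $k\ge T/2$,
$$\bar\psi'(0)=2c\,\mathbb E|\epsilon_1+\dots+\epsilon_k|\ge c\sqrt{2k}\ge\kappa .$$
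The derivative of $l(\theta';\theta)$ in $\theta'$ is $\frac{\lambda_l}8\bigl(\bar\psi(\theta)+\tanh(\theta'/2)\bigr)+\gamma\theta'$. For $\theta\ne0$, the value $G(\theta)$ is therefore nonzero and has the opposite sign, so $0$ is the only fixed point. It is repelling, because
$$|G'(0)|=\frac{\bar\psi'(0)}{1/2+8\gamma/\lambda_l}>1 .$$
An orbit with a nonzero start never reaches $0$, and hence cannot converge. ∎
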